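# Instance-Optimal Adaptive Sampling for Arbitrary Rules and Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive sampling algorithm decides from the examples it has seen whether it has seen enough. We ask whether one stopping condition can be the best possible on every dataset. We show that it can, when the data are scanned in random order and the size of the dataset is not given. The result covers every problem whose answer is determined by conditions that each involve at most $k$ averages of the data. The conditions may be nonlinear, discontinuous and infinite in number. Examples are finding the best rule under an arbitrary utility, certifying that a rule is nearly best, mining frequent itemsets, and growing a greedy decision tree. Suppose that some algorithm with error probability $\delta$, even one designed for the dataset at hand, solves the problem after $t\ge2\ln(1/\delta)$ examples. Then ours does so after $O_k(t(1+\ln\ln t/\ln(1/\delta)))$ examples. The overhead does not depend on the number of rules, and the iterated logarithm is necessary.

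**Keywords:** adaptive sampling, instance optimality, rule selection, stopping conditions, sampling without replacement

## 1. Introduction

Many data mining tasks can be solved from a small sample, but the right sample size depends on the data. Domingo, Gavaldà and Watanabe (2002) proposed to let the algorithm discover it. In their General Rule Selection problem there are $n$ rules, and the utility of a rule is a Lipschitz function of its average score. The goal is a rule whose utility is at least $1-\epsilon$ times the best utility $U_\star$. Their algorithm AdaSelect stops after roughly $(\epsilon U_\star)^{-2}\ln(n/\delta)$ examples.

AdaSelect thus adapts to one feature of the data, the value $U_\star$. Many other features can make a dataset easy. The scores may have small variance, most rules may be far from the best, the rules may be strongly correlated, or the utility may be flat where it matters. We would like a stopping condition that exploits every such feature, including those nobody has named.

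In this paper we give one. We consider algorithms that scan a randomly ordered dataset and must be reliable whatever its size. AdaSelect can be run in this way, since the Hoeffding bound holds without replacement. We call a problem *$k$-local* if a wrong answer can always be refuted by looking at $k$ averages. Our algorithm, AdaScan, has the following property for every $k$-local problem with at most one correct answer (Theorem 7).

> If some reliable algorithm solves the problem on a dataset $X$ within $t\ge 2\ln(1/\delta)$ examples, then AdaScan solves it on $X$ within $C_k\,t\,(1+\ln\ln t/\ln(1/\delta))$ examples.

The two algorithms solve the same problem with the same confidence, and $C_k$ is polynomial in $k$. For approximate tasks, such as listing the nearly best rules with their utilities, we obtain the same bound with a constant-factor change in accuracy.

Adaptive sampling has been extended to further utilities by Scheffer and Wrobel (2002), to general discrete search by Hulten and Domingos (2002), and to large pattern classes, through Rademacher averages, by Riondato and Upfal (2015). These works give sufficient sample sizes. Provost et al. (1999) showed that geometric sampling schedules lose little, provided that one can detect convergence.

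Optimality on every instance is known for estimating one mean (Dagum et al., 2000). The closest work to ours is that of Narayanan et al. (2024). They prove it for means, for quantiles up to an iterated logarithm, and for histograms and distribution functions up to logarithmic factors. For general testing and identification problems, the optimal rate is known in the limit $\delta\to0$ with the instance fixed (Garivier and Kaufmann, 2016; Degenne and Serré, 2026). That limit hides the dependence on the number of rules. These results concern independent draws, a model in which a theorem as general as ours is false (Section 3.4).

The ingredients of our stopping condition are known. Testing all small reweightings of a sample is the idea of empirical likelihood (Owen, 1990), which Lam and Zhou (2017) and Duchi et al. (2021) apply to optimization. That a conjunction can be verified without a union bound is the intersection-union principle (Berger, 1982). Kim and Ramdas (2025) use sample splitting for inference on the best of many means. Our comparison with size-oblivious algorithms is inspired by canonical and oblivious graph testers (Goldreich and Trevisan, 2003; Alon and Shapira, 2008). What is new, to our knowledge, is the proof that such a condition cannot be beaten on any dataset.

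Section 2 explains the idea. Section 3 presents the algorithm and proves its reliability and optimality. Section 4 treats nearly best rules, Section 5 gives other applications, and Section 6 concludes.

## 2. Why one stopping condition can suffice

Suppose that we want to confirm that each of $n$ rules has average score below $1/2$. If this is false, it is false for one particular rule. So it is safe to stop when every rule is below $1/2$ on the sample by a margin computed for *one* rule. No $\ln n$ is needed in the margin.

The number of rules can still affect the stopping time. Let every true average be $1/2-\gamma$. If the rules are nearly identical, the condition is met after about $\gamma^{-2}$ examples. If they are independent, some rule exceeds $1/2$ by chance until about $\gamma^{-2}\ln n$ examples have been seen. The question is whether a cleverer algorithm could recognize such accidents and stop earlier.

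It cannot, because *the sample might have been the whole dataset*. Suppose that an algorithm confirms the statement after $t$ examples, and let $S$ consist of the first $100t$ examples. The algorithm would behave in the same way if the file contained only $S$. Since it is reliable on that file too, the statement must usually be true of $S$, for all $n$ rules at once.

We need more, namely that the statement holds on $S$ with a margin. For a general utility this means that it survives every small reweighting of $S$. A reweighted sample is not a dataset, so the competing algorithm promises nothing about it. Duplicating examples to imitate weights can be detected. Rounding the weights independently moves the averages, and this may repair the violation. Our main technical step rounds the weights so that $k$ chosen averages are preserved *exactly*, while the competing algorithm still gives its answer with probability above $\delta$.

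## 3. The adaptive scanning algorithm

### 3.1. Local problems

We identify an example with the vector of all its scores. Let $\Omega$ be a convex set of such vectors, of any dimension. For General Rule Selection with rule set $H$ and scores in $[0,1]$, we take $\Omega=[0,1]^H$. A *dataset* $X$ is a finite multiset of points of $\Omega$, and $\mu(X)$ is its average. Repeated points count as different examples.

A *problem* specifies, for each possible answer $a$, a set $\Pi_a\subseteq\Omega$. The answer $a$ is *correct* for $X$ if $\mu(X)\in\Pi_a$.

**Definition 1.** A problem is *$k$-local* if, for every $a$ and every $\nu\in\Omega\setminus\Pi_a$, there is a linear map $\phi$ into $\mathbb R^k$ with $\phi(\nu)\notin\phi(\Pi_a)$. It is *unambiguous* if the sets $\Pi_a$ are pairwise disjoint.

For instance, let $U(h)=F(\mu_h)$, where $F$ is any function. Finding the best rule, with ties broken in a fixed order, is 2-local and unambiguous. So is certifying that a given rule $g$ satisfies $U(g)\ge(1-\epsilon)U(h)$ for all $h$, where the only answer is "yes".

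*Remark 1 (Access to the data).* An algorithm reads $X$ in uniformly random order and is not told $|X|$. It learns that the file has ended by attempting a further read. It may be randomized.

*Remark 2 (Reliability and cost).* An algorithm is *$\delta$-reliable* if, on every dataset, it outputs an incorrect answer with probability at most $\delta$. It *solves $X$ within $t$* if, with probability at least $1-\delta$, it outputs a correct answer after at most $t$ reads. Throughout, $0<\delta\le1/4$ and $\Lambda=\ln(1/\delta)$.

*Remark 3 (Convexity).* If only certain score vectors can occur, we let $\Omega$ be their convex hull. Reliability is then also required on datasets containing mixtures of genuine examples. Remark 4 removes this requirement for linear conditions.

### 3.2. The algorithm and its reliability

For a sample $S$ and a number $L$, let $B_L(S)$ be the set of points
$$\frac1{|S|}\Big(\sum_{x\in S}w_x\,x+\kappa z\Big),$$
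where $z\in\Omega$, $w_x\ge0$, $0\le\kappa\le L$, and
$$\sum_{x\in S}w_x+\kappa=|S|,\qquad \sum_{x\in S}(w_x-1)^2\le L .$$
Thus we may reweight $S$ slightly and add weight at most $L$ on an arbitrary example. For two samples $E$ and $S$, put
$$R_L(E,S)=\{(1-\alpha)\nu+\alpha\mu(E):\ \nu\in B_L(S),\ 0\le\alpha\le1/2\}.$$
Here $\alpha$ stands for the unknown fraction of the dataset occupied by $E$. Finally, let
$$d=k+1,\qquad L(\beta)=30d^3\ln(4d^2/\beta).$$

> **Algorithm AdaScan**
>
> For $j=2,3,\dots$:
> 1. Set $m=2^j$ and $L_j=L(\delta/j^2)$.
> 2. Read until $2m$ examples have been seen. If the file ends first, output a correct answer, if there is one, and halt.
> 3. Let $E$ be the first $m$ examples and $S$ the next $m$.
> 4. Propose an answer $a$ using $E$ only.
> 5. If $R_{L_j}(E,S)\subseteq\Pi_a$, output $a$ and halt.

*Figure 1.* The algorithm. For an unambiguous problem, the proposal is the answer that is correct for $E$. If there is none, the round is skipped.

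The margin has a familiar size. Suppose a score in $[0,1]$ has variance $\hat\sigma^2$ on $S$. By Cauchy–Schwarz, its values on $B_L(S)$ differ from its sample average by at most $\hat\sigma\sqrt{L/m}+L/m$. The number of rules does not appear.

We use the Bernstein, Chernoff and Hoeffding bounds for sampling without replacement. This is justified by Theorem 4 of Hoeffding (1963): a continuous convex function of a sample sum has no larger expectation without replacement than with it.

**Lemma 2.** *Let $\phi$ be a linear map into $\mathbb R^k$, let $0<\beta\le1/2$, and let $S$ be a uniformly random $n$-subset of a dataset $X$, with $n\ge1$. With probability at least $1-\beta$, we have $\phi(\mu(X))\in\phi(B_{L(\beta)}(S))$.*

**Proof:** Let $\psi=(\phi,1)$ and $K=10d^2\ln(4d^2/\beta)$. Write $M[g]$ for $n$ times the average of $g$ over $X$. It suffices to find $w,\kappa,z$ within the required bounds such that $\sum_S w_x\psi(x)+\kappa\psi(z)=M[\psi]$.

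Let $\mathcal C$ be the set of functions $c:X\to[-1,1]$ with $M[c^2]\le K$. Let $d'\le d$ be the dimension of the span of $\psi(X)$. Choose $c_1,\dots,c_{d'}\in\mathcal C$ to maximize the absolute determinant of the vectors $M[c_j\psi]$, as in Auerbach's lemma. These vectors form a basis of the span, and from now on we use coordinates in this basis. Maximality gives
$$|M[c\psi_l]|\le1\quad\text{for all }c\in\mathcal C\text{ and all coordinates }l.\tag{1}$$

Let $O_l=\{x:|\psi_l(x)|>1/K\}$. If $M[1_{O_l}]\ge K$, then $c=\operatorname{sign}(\psi_l)1_{O_l}\sqrt{K/M[1_{O_l}]}$ belongs to $\mathcal C$ and contradicts (1). Hence $O=\bigcup_l O_l$ satisfies $M[1_O]\le dK$.

Next let $V_l=M[\psi_l^21_{X\setminus O}]$. If $V_l>1/K$, then $c=\psi_l1_{X\setminus O}\sqrt{K/V_l}$ belongs to $\mathcal C$ and contradicts (1). Hence $V_l\le1/K$.

Put $c_0=1$, and for $0\le j\le d'$ let
$$\xi_j=\sum_{x\in S\setminus O}c_j(x)\psi(x)-M[c_j\psi1_{X\setminus O}].$$
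In each coordinate, the centered summands are bounded by $2/K$ and their variances sum to at most $1/K$. By Bernstein's inequality, a given coordinate exceeds $1/(2d)$ in absolute value with probability at most $2e^{-K/(10d^2)}$. By the Chernoff bound, each of
$$|S\cap O|\le2dK,\qquad \sum_{x\in S}c_j(x)^2\le2K\quad(1\le j\le d')$$
fails with probability at most $e^{-K/3}$. The total failure probability is at most $(2d+1)(d+1)e^{-K/(10d^2)}\le\beta$.

Suppose nothing fails, so that $\|\xi_j\|_1\le1/2$ for all $j$. Let $\Xi$ have columns $\xi_1,\dots,\xi_{d'}$. Then $\lambda=-(I+\Xi)^{-1}\xi_0$ satisfies $\|\lambda\|_1\le1$. The function $c=\sum_{j\ge1}\lambda_jc_j$ therefore satisfies $|c|\le1$ and $\sum_S c^2\le2K$.

Set $w=1+c$ on $S\setminus O$ and $w=0$ on $S\cap O$. Set $\kappa=M[(1+c)1_O]$. Let $z$ be the average of $O$ with weights $1+c$, or any point if $\kappa=0$. Then
$$\sum_Sw_x\psi(x)+\kappa\psi(z)=M[\psi]+\lambda+\xi_0+\Xi\lambda=M[\psi].$$
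Moreover $\kappa\le2dK$ and $\sum_S(w_x-1)^2\le2dK+2K$. Both are at most $3dK=L(\beta)$. □

**Theorem 3.** *For every $k$-local problem and every way of making proposals, AdaScan outputs an incorrect answer with probability at most $2\delta/3$.*

**Proof:** Fix a round $j$ with $2m\le|X|$, and condition on $E$ and on the proposal $a$. If $a$ is incorrect, choose $\phi$ with $\phi(\mu(X))\notin\phi(\Pi_a)$. The sample $S$ is a uniformly random subset of $X\setminus E$, and
$$\mu(X)=(1-\alpha)\mu(X\setminus E)+\alpha\mu(E),\qquad\alpha=m/|X|\le1/2.$$
By Lemma 2, with probability at least $1-\delta/j^2$ the region $R_{L_j}(E,S)$ contains a point with the same image under $\phi$ as $\mu(X)$. That point is outside $\Pi_a$, so $a$ is not output. Finally, $\sum_{j\ge2}j^{-2}<2/3$. □

### 3.3. Optimality of the sample size

Let $f$ assign a number in $[0,1]$ to every multiset of $t$ points of $\Omega$. For a larger dataset $Y$, let $f(Y)$ be the average of $f$ over its $t$-subsets. In our applications, $f(Y)$ is the probability that a competing algorithm gives a certain output within $t$ reads of $Y$.

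We first show that most subsamples inherit a large value of $f$. The entropy inequality in the proof is a special case of one of Cryan et al. (2021). We include its short derivation.

**Lemma 4.** *Suppose $f(X)\ge1-\delta$ and $t\le s\le|X|$. A uniformly random $s$-subset $T$ of $X$ satisfies $\Pr\{f(T)\le1/2\}\le\delta^{s/(10t)}$.*

**Proof:** Let $\pi>0$ be the probability in question. Let $x_1,\dots,x_s$ be an ordered sample conditioned on the event. Its law is exchangeable. Let $D_i$ be the relative entropy of $(x_1,\dots,x_i)$ with respect to an unconditioned sample. Then $D_0=0$ and $D_s=\ln(1/\pi)$. Writing $\mathsf H$ for entropy,
$$D_{i+1}-D_i=\ln(|X|-i)-\mathsf H(x_{i+1}\mid x_1,\dots,x_i).$$

These increments are nondecreasing. To see this, fix $x_1,\dots,x_i$, and let $q$ be the common law of $x_{i+1}$ and $x_{i+2}$ on the $N=|X|-i$ remaining examples. Gibbs' inequality and Jensen's inequality give
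$$\mathsf H(x_{i+2}\mid x_{i+1})\le\mathbb E\ln\frac{1-q(x_{i+1})}{q(x_{i+2})}\le\mathsf H(q)+\ln\Big(1-\sum_xq(x)^2\Big)\le\mathsf H(q)+\ln\frac{N-1}N .$$
Averaging over $x_1,\dots,x_i$ proves the claim. Hence $D_s\ge(s/t)D_t$.

The mean of $f(x_1,\dots,x_t)$ is at most $1/2$ under the conditioned law, and at least $1-\delta$ under the unconditioned one. By data processing,
$$D_t\ge\tfrac12\ln\frac1{4\delta(1-\delta)}\ge\frac\Lambda{10}.$$
The last step holds because $4\delta^{4/5}(1-\delta)$ is increasing on $(0,1/4]$ and is below 1 at $1/4$. □

Next comes the rounding step. Rounding under linear constraints is familiar from balanced sampling (Deville and Tillé, 2004) and from dependent rounding with near-independence (Harris et al., 2017). Here we must control an arbitrary test that sees half of the examples, with a loss independent of their number.

Let $Z$ be a finite set and let $b$ map subsets of $Z$ to $[0,1]$. For $p\in[0,1]^Z$, let $G(p)=\mathbb E\,b(T)$, where $T$ contains each $i$ independently with probability $p_i$. Suppose $p'$ differs from $p$ only in coordinates where $1/4\le p_i\le3/4$. Expanding $b$ in the orthonormal product basis for $p$ gives
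$$G(p')-G(p)=\sum_{A\ne\emptyset}\hat b_A\prod_{i\in A}\frac{p_i'-p_i}{\sqrt{p_i(1-p_i)}},\qquad\sum_A\hat b_A^2\le G(p)\le1 .$$
By Cauchy–Schwarz,
$$|G(p')-G(p)|^2\le G(p)\big(e^{6\|p'-p\|_2^2}-1\big).\tag{2}$$
If instead the $p_i'$ are independent random variables with means $p_i$ and variances at most $v\le1/6$, the terms of the expansion are orthogonal. Hence
$$\mathbb E\,|G(p')-G(p)|^2\le6v.\tag{3}$$

**Lemma 5.** *There is an absolute constant $0<c_*\le1/100$ such that the following holds with $\rho=c_*/d^2$. For $i\in Z$, let $y_i\in\mathbb R^d$ be nonzero and let $w_i\in[1-3\rho,1-\rho]$. Then there are $Z'\subseteq Z$ and nonnegative weights $w'$ on $Z'$ with*
$$\sum_{Z'}w_i'y_i=\sum_Zw_iy_i,\qquad\sum_{Z'}|w_i'-1|\le2800d^2,\qquad G(\tfrac121_{Z'})\le G(\tfrac12w)+\tfrac1{20}.$$

**Proof:** Change coordinates on the span of the $y_i$ so that $\sum y_iy_i^{\mathsf T}=I$. Put $\ell_i=\|y_i\|_2^2$, so that $\sum\ell_i\le d$. Let $\rho_r=4^{-r}\rho$.

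We modify the weights in rounds $r=0,1,\dots$. An index is *alive* until its weight is set to zero. It is *active* in round $r$ if it is alive and $\ell_i\le\rho_r/(800d)$. Before round $r$, the following will hold.

- (a) The sum $\sum w_iy_i$ has its initial value.
- (b) Every alive index that was active in round $r-1$ has $w_i\in[1-3\rho_r,1-\rho_r]$. For $r=0$, this holds for every index.
- (c) All alive weights lie in $[1/2,3/2]$.

*Rounding.* Independently for each active $i$, replace $w_i$ by $1-\rho_r/2$ or by $0$, preserving its mean. By (b), both the probability of choosing $0$ and the variance are at most $3\rho_r$.

Let $e$ be the resulting change in $\sum w_iy_i$. Both $\|e\|_2^2$ and the sum of $\ell_i$ over the newly deleted indices have expectation at most $3d\rho_r$. By (3), the squared change in $G(w/2)$ has expectation at most $6\rho_r$. By Markov's inequality, some outcome makes these three quantities at most $12d\rho_r$, $12d\rho_r$ and $24\rho_r$, respectively. Fix such an outcome.

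*Correction.* The sum of $\ell_i$ over all indices deleted so far is at most $16d\rho\le1/2$. Therefore $\Gamma=\sum_{i\text{ alive}}y_iy_i^{\mathsf T}\succeq I/2$. Add $u_i=-\langle y_i,\Gamma^{-1}e\rangle$ to each alive weight. This restores (a), and
$$\|u\|_2^2=e^{\mathsf T}\Gamma^{-1}e\le24d\rho_r,\qquad|u_i|\le\sqrt{48d\ell_i\rho_r}.\tag{4}$$
For active $i$, (4) gives $|u_i|\le\rho_r/4=\rho_{r+1}$. Its weight before correction was $1-2\rho_{r+1}$, so (b) holds. The norms $\|u\|_2$ sum over all rounds to at most $10\sqrt{d\rho}$, which gives (c) when $c_*$ is small.

Stop at the first round with no active index. Such a round exists because every $\ell_i$ is positive. Let $Z'$ be the alive indices and $w'$ their weights. By (2), each correction changed $G(w/2)$ by $O(\|u\|_2)$. So the total change over all roundings and corrections is $O(\sqrt{d\rho})$.

For $i\in Z'$, let $r(i)$ be the first round in which $i$ is not active. Then $\rho_{r(i)}<800d\ell_i$. At the start of that round its weight is within $3\rho_{r(i)}$ of 1, and afterwards it receives only corrections. Summing (4),
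$$|w_i'-1|\le3\rho_{r(i)}+2\sqrt{48d\ell_i\rho_{r(i)}}\le2800\,d\,\ell_i .$$
This proves the second assertion.

The same decomposition, with $\rho_{r(i)}^2\le800d\ell_i\rho$, gives
$$\|w'-1_{Z'}\|_2\le\sqrt{7200\,d^2\rho}+10\sqrt{d\rho}=O(\sqrt{c_*}).$$
One more use of (2) yields $G(1_{Z'}/2)\le G(w/2)+O(\sqrt{c_*})$, where $w$ is the initial weight vector. Choose $c_*$ so that the last term is at most $1/20$. □

We can now show that every point tested by AdaScan is matched, in any $k$ chosen averages, by an actual dataset on which the competitor must be reliable.

**Theorem 6.** *There is a constant $C$, polynomial in $k$, with the following property. Let $t\ge\Lambda$ and $L\ge L(\delta)$, and let $m\ge CtL/\Lambda$ be a multiple of 4. Suppose $|X|\ge2m$ and $f(X)\ge1-\delta$. Let $E$ and $S$ be the first two blocks of $m$ examples in a random scan of $X$. With probability at least $1-\delta^2$, both of the following hold.*

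1. *$f(E)>\delta$.*
2. *For every $\nu\in R_L(E,S)$ and every linear map $\phi$ into $\mathbb R^k$, there is a dataset $Y$ with*
$$\phi(\mu(Y))=\phi(\nu),\qquad f(Y)>\delta,\qquad m/8\le|Y|\le3m.$$

**Proof:** Put $s=m/4$ and $\eta=\delta^{m/(40t)}$. The hypotheses imply
$$m\ge Ct,\qquad m\ge CL,\qquad e^{-m/40}\le\eta\le e^{-CL/40}.$$
For $T\subseteq X$ with $|T|\ge s$, let $b(T)$ be the fraction of its $s$-subsets on which $f\le1/2$. Put $b(T)=1$ if $|T|<s$. By Lemma 4, $b(X)\le\eta$.

*Step 1: the good event.* List $S$ and then $E$, each in random order, and let $Z_n$ be the set of the first $n$ entries. The sequence $b(Z_{2m}),b(Z_{2m-1}),\dots,b(Z_m)$ is a nonnegative martingale with mean $b(X)$. By Doob's inequality, its maximum exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$.

Call the pair of sets $(E,S)$ *good* if $f(E)>1/2$ and, conditionally on these sets, the maximum exceeds $\sqrt\eta$ with probability at most $1/3$. By Lemma 4 and Markov's inequality, the pair fails to be good with probability at most $\eta+3\sqrt\eta\le\delta^2$.

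Fix a good pair. Assertion 1 holds. Now fix $\phi$ and $\nu=(1-\alpha)\nu_0+\alpha\mu(E)$ with $\nu_0\in B_L(S)$. Put $y(x)=\phi(x)-\phi(\nu)$.

*Step 2: a weighted dataset.* Let $W=\alpha m/(1-\alpha)\le m$ and $n=\lfloor W\rfloor$. Then $m\,y(\nu_0)+W\,y(\mu(E))=0$.

If $n\ge1$, a random $n$-subset $E'$ of $E$ satisfies $\phi(\mu(E))\in\phi(B_L(E'))$ with probability at least $1/2$, by Lemma 2. It satisfies $b(S\cup E')\le\sqrt\eta$ with probability at least $2/3$. Fix $E'$ with both properties. If $n=0$, take $E'=\emptyset$; goodness gives $b(S)\le\sqrt\eta$.

Let $Z=S\cup E'$. Combining the two reweightings with the leftover weight $W-n$ at $\mu(E)$ gives
$$\sum_{x\in Z}w_xy(x)+\kappa\,y(z)=0,\tag{5}$$
with $\sum_Z(w_x-1)^2\le2L$, $0\le\kappa\le2L+1$ and $z\in\Omega$. We call $\kappa y(z)$ the *remainder*. Since $y$ is affine and $\Omega$ is convex, any term of nonnegative weight can be moved into the remainder.

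*Step 3: rounding.* Take $\rho$ from Lemma 5. At most $2L/\rho^2$ examples have $|w_x-1|>\rho$, and their total weight is at most $4L/\rho^2$. Move them into the remainder and set their weights to zero. Then multiply (5) by $1-2\rho$. All nonzero weights now lie in $[1-3\rho,1-\rho]$.

Let $q=(1-2\rho)/2\ge0.49$. By Hoeffding's bound,
$$G(q1_Z)\le b(Z)+\Pr\{\mathrm{Bin}(m,q)<m/4\}\le\sqrt\eta+e^{-m/10}\le2\sqrt\eta .$$
Also $\|w/2-q1_Z\|_2^2\le L/\rho^2$. Since $\eta\le e^{-CL/40}$, inequality (2) gives $G(w/2)\le1/20$ when $C$ is a large enough multiple of $\rho^{-2}$.

Apply Lemma 5 to the examples of nonzero weight, with the vectors $(y(x),1)\in\mathbb R^d$. We obtain $Z'$ and $w'$ that still satisfy (5), with $G(1_{Z'}/2)\le1/10$. By the definition of $b$, this forces $|Z'|\ge s$ and $b(Z')\le1/10$. Thus $f(Z')\ge0.45$.

*Step 4: unit weights.* Let $v_x=\max(1-w_x',0)$. Choose a vertex $v'$ of the nonempty polytope
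$$\Big\{v'\in[0,1]^{Z'}:\ \sum v_x'\,(y(x),1)=\sum v_x\,(y(x),1)\Big\}.$$
It has at most $d$ fractional coordinates, and its coordinates sum to at most $2800d^2$. So its support $J$ has size $O(d^2)$.

The weights $w_x'+v_x-v_x'$ are nonnegative, satisfy (5), and are at least 1 on $Z''=Z'\setminus J$. Move the weight on $J$, and the excess over 1 on $Z''$, into the remainder. This moves total weight $O(d^2)$, and leaves
$$\sum_{x\in Z''}y(x)+\kappa\,y(z)=0,\qquad\kappa=O(L/\rho^2).$$
A random $t$-subset of $Z'$ meets $J$ with probability at most $4t|J|/m$. For large $C$ we therefore have $f(Z'')\ge0.4$ and $|Z''|-t\ge m/8$.

*Step 5: the dataset.* Let $N=\lfloor\kappa\rfloor+1$ and $z^*=(\kappa z+(N-\kappa)\nu)/N\in\Omega$. Let $Y$ consist of $Z''$ and $N$ copies of $z^*$. Then $\sum_Yy(x)=0$, that is, $\phi(\mu(Y))=\phi(\nu)$. For large $C$ we have $N\le m$, which gives the bounds on $|Y|$.

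A random $t$-subset of $Y$ avoids the added copies with probability at least
$$\exp\Big(-\frac{Nt}{|Z''|-t}\Big)\ge e^{-8Nt/m}\ge\delta^{1/4},$$
again for $C$ a large multiple of $\rho^{-2}$. Hence $f(Y)\ge0.4\,\delta^{1/4}>\delta$. □

**Theorem 7 (Instance optimality).** *Consider an unambiguous $k$-local problem, a dataset $X$, and an integer $t\ge2\Lambda$. If some $\delta$-reliable algorithm solves $X$ within $t$, then AdaScan solves $X$ within*
$$T(t)=C_k\,t\Big(1+\frac{\ln\ln t}{\ln(1/\delta)}\Big),$$
*where $C_k$ depends only on $k$, and polynomially.*

**Proof:** Let $j\ge2$ be the least index with $m=2^j\ge CtL_j/\Lambda$. We have $L_j=O_k(\Lambda+\ln j)$ and $j=O_k(\ln t)$, so $2m\le T(t)$. If $|X|<2m$, AdaScan halts within $2m$ reads and Theorem 3 finishes the proof. Assume $|X|\ge2m$.

Let $a$ be the correct answer for $X$. For a multiset $Q$ of $t$ points, let $f(Q)$ be the probability that the competitor outputs $a$ within $t$ reads when the file begins with $Q$ in random order. The competitor is not told the file size. So for every $Y$ with $|Y|\ge t$, the value $f(Y)$ is the probability that it outputs $a$ within $t$ reads of $Y$. In particular $f(X)\ge1-\delta$, and reliability gives
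$$f(Y)>\delta\ \Longrightarrow\ \mu(Y)\in\Pi_a.$$

Suppose the conclusions of Theorem 6 hold in round $j$. By assertion 1, $a$ is correct for $E$, so $a$ is proposed. By assertion 2, every $\nu\in R_{L_j}(E,S)$ satisfies $\phi(\nu)\in\phi(\Pi_a)$ for every $\phi$. By locality, $\nu\in\Pi_a$. So AdaScan halts by round $j$.

The probability that it fails to halt by then, or outputs a wrong answer, is at most $\delta^2+2\delta/3<\delta$. □

*Remark 4 (Genuine examples).* Suppose that every point outside $\Pi_a$ lies in an open or closed half-space disjoint from $\Pi_a$. The point $z^*$ in Step 5 is a mixture of genuine examples, and one of these lies at least as far in the direction of the half-space. Using it in place of $z^*$ keeps $\mu(Y)$ outside $\Pi_a$. For such problems, Theorem 7 therefore holds on genuine datasets even against competitors that are reliable only on genuine datasets.

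*Remark 5 (Large datasets).* The proof uses the competitor's reliability only on datasets of size at least $m/8$. If the competitor is promised that all datasets have at least $N_0$ examples, the bound becomes $T(t)+O(N_0)$.

### 3.4. Some limits

The iterated logarithm cannot be removed. This phenomenon goes back to Farrell (1964), and we prove it for our measure of cost.

**Proposition 8.** *Consider deciding whether $\mu>1/2$, with $\Omega=[0,1]$. For every $\delta$-reliable algorithm $A$ there are arbitrarily large $t$ and datasets $X$ such that some $\delta$-reliable algorithm solves $X$ within $t$, but $A$ does not solve $X$ within $t\ln\ln t/(20\Lambda)$.*

**Proof:** Let $\gamma_j=2^{-j^2}$ and $t_j=\lceil2\Lambda/\gamma_j^2\rceil$. Consider the algorithm that answers "yes" if the first $t_j$ examples average at least $1/2+\gamma_j/2$, and otherwise reads everything. By Hoeffding's bound it is $\delta$-reliable, and it solves every dataset of mean $1/2+\gamma_j$ and size at least $t_j$ within $t_j$.

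Let $P_\gamma$ denote independent bits of mean $1/2+\gamma$, which is the limiting law of scans of large binary datasets. Let $n_j=\lfloor\ln j/(4\gamma_j^2)\rfloor$. Suppose that, for all large $j$, $A$ says "yes" by time $n_j$ with $P_{\gamma_j}$-probability at least $3/4$.

Since $n_{j-1}\gamma_j^2\to0$, it says "yes" by time $n_{j-1}$ with $P_{\gamma_j}$-probability at most $\delta+o(1)$. So the event $W_j$ that it says "yes" during $(n_{j-1},n_j]$ has $P_{\gamma_j}(W_j)\ge0.4$ for large $j$. By Cauchy–Schwarz,
$$0.16\le P_0(W_j)(1+4\gamma_j^2)^{n_j}\le j\,P_0(W_j).$$
This is impossible, since the events $W_j$ are disjoint.

Hence, for infinitely many $j$, $A$ fails to solve some large dataset of mean $1/2+\gamma_j$ within $n_j$. Finally, $n_j\sim t_j\ln\ln t_j/(16\Lambda)$. □

The access model also matters. With independent draws from a distribution on $n$ points, testing identity to a known distribution at constant $\ell_1$ distance takes $O(\sqrt n)$ examples. Distinguishing distance at most $\epsilon$ from distance at least $2\epsilon$ to the uniform distribution takes $\Omega(n/\log n)$ examples, for a suitable constant $\epsilon$ (Valiant and Valiant, 2011; see Canonne et al., 2022, for both facts).

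Now "the distance is less than $2\epsilon$" is a 1-local statement. On each instance at distance at most $\epsilon$, an identity tester designed for that instance certifies it with $O(\sqrt n)$ draws. No single algorithm does so on all of them. Thus Theorem 7 has no analogue for sampling with replacement.

## 4. An application of AdaScan: nearly best rules

Let $H$ be finite, and let each utility $U(h,\nu)\ge0$ be an arbitrary function of $k$ linear functionals of $\nu$. We write $U(h,Y)$ for $U(h,\mu(Y))$. Theorem 7, with $2k$ in place of $k$, covers finding the best rule and certifying that a given rule is nearly best.

### 4.1. Selecting one rule

General Rule Selection accepts any one nearly best rule, so it is ambiguous. In this form it has no instance-optimal algorithm, because a competitor can guess the answer.

To see this, let the utility be the average score and let $\epsilon=1/4$. In a dataset $X_g$, rule $g$ always scores 1, and the other $n-1$ scores run equally often through all binary patterns. Only $g$ is correct. An algorithm can output $g$ if it scores 1 on the first $\lceil4\Lambda\rceil$ examples, and otherwise read everything. This algorithm is $\delta$-reliable.

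Now choose $g$ uniformly and let the dataset size tend to infinity. After $s$ reads, $g$ is uniformly distributed among the $1+\mathrm{Bin}(n-1,2^{-s})$ rules with perfect scores. Any algorithm names it with probability at most $2^s/n$. So every algorithm needs $\Omega(\log n)$ reads on some $X_g$.

### 4.2. Listing the nearly best rules

The obstacle disappears as soon as near ties must be reported. An *$(\epsilon,\theta)$-list* is a nonempty set $H'\subseteq H$ with numbers $v_h\ge0$ for $h\in H'$, such that
$$e^{-\epsilon}v_h\le U(h)\le e^\epsilon v_h\quad(h\in H'),\qquad U(h)\le\theta\max_{g\in H'}v_g\quad(h\notin H').$$
Producing such a list is a $k$-local problem.

Fix $\theta<e^{-7\epsilon}$. We run AdaScan for $(4\epsilon,e^{11\epsilon}\theta)$-lists. With $u_h=U(h,E)$ and $u_\star=\max_hu_h$, it proposes the rules with $u_h>e^{7\epsilon}\theta u_\star$, together with the values $u_h$. It skips the round if $u_\star=0$.

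**Theorem 9.** *Let $U_\star=\max_hU(h,X)>0$ and $t\ge2\Lambda$. If some $\delta$-reliable algorithm for $(\epsilon,\theta)$-lists solves $X$ within $t$, then this version of AdaScan solves $X$ within $T(t)$.*

**Proof:** Follow the proof of Theorem 7. This time let $f$ be the probability that the competitor outputs, within $t$ reads, a list that is correct for $X$. If $f(Y)>\delta$, some list is correct for both $X$ and $Y$.

Let $\tau=e^\epsilon\theta U_\star$. The largest entry of such a common list is within a factor $e^\epsilon$ of the best utility on either dataset. A listed rule has utilities on $X$ and $Y$ within a factor $e^{2\epsilon}$ of each other. An unlisted rule has both at most $\tau$. Hence $\max(U(h,Y),\tau)$ is within a factor $e^{2\epsilon}$ of $\max(U(h,X),\tau)$, for every $h$.

Apply this to $E$, and to the datasets given by Theorem 6 with $\phi$ the functionals that determine $U(h,\cdot)$. For every $h$ and every $\nu\in R_{L_j}(E,S)$, we get
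$$e^{-4\epsilon}\le\frac{\max(U(h,\nu),\tau)}{\max(u_h,\tau)}\le e^{4\epsilon},\qquad\text{and also}\qquad\tau\le e^{3\epsilon}\theta u_\star.$$
A proposed rule has $u_h>e^{4\epsilon}\tau$, so $U(h,\nu)$ is within a factor $e^{4\epsilon}$ of $u_h$. Any other rule has $U(h,\nu)\le e^{11\epsilon}\theta u_\star$. Thus the proposal is correct throughout the region, and AdaScan halts by round $j$. □

For $\theta=e^{-11\epsilon}$, the top rule of the output has utility at least $(1-8\epsilon)U_\star$. So AdaScan solves General Rule Selection with accuracy $8\epsilon$ essentially as fast as any algorithm could produce an $(\epsilon,e^{-11\epsilon})$-list. No Lipschitz condition is used, and the overhead does not involve $|H|$.

## 5. Further applications

The first two applications below were among those suggested by Domingo et al. (2002).

*Association rules.* Represent a transaction by the indicators of all itemsets that it contains. Finding exactly the itemsets of support at least a given threshold is unambiguous and 1-local. Finding all association rules with given minimum support and confidence is 2-local. Theorem 7 applies to both, with an overhead independent of the number of items. For frequent itemsets, Remark 4 applies as well.

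*Decision tree induction.* Consider a greedy inducer with $c$ classes and finitely many binary splits. At each node it scores a split by any function of its $2c$ cell frequencies, such as information gain or gain ratio. It takes the best split, breaking ties in a fixed order. It stops according to thresholds on depth, node frequency or score, and labels leaves by majority.

The statement that this inducer produces a given tree is a conjunction of conditions, each involving at most two splits at one node. So producing *the tree that would be grown on the whole dataset* is unambiguous and $4c$-local. By Theorem 7, AdaScan does this with an overhead independent of the number of attributes and of the size of the tree.

*Simultaneous estimation.* Let $(\Psi_h)$ be any family of statistics, each a function of $k$ averages. Suppose some $\delta$-reliable algorithm for estimating all of them to within $\epsilon$ solves $X$ within $t\ge2\Lambda$. Then AdaScan, proposing the values on $E$, estimates them to within $4\epsilon$ and solves $X$ within $T(t)$.

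Indeed, define $f$ as in Theorem 9. Two datasets with a common correct answer differ by at most $2\epsilon$ in each $\Psi_h$. By Theorem 6, both $\mu(E)$ and every point of the region are then within $2\epsilon$ of $\mu(X)$ in each statistic.

## 6. Concluding remarks

For scans of a dataset of unknown size, we have determined when sampling can stop, up to a factor that depends only on $k$ and a necessary iterated logarithm. One computes the answer on half of the examples, and stops when it survives every small reweighting of the other half, also when mixed with the first. On no dataset can a reliable method use variances, correlations or the shape of the utility to stop substantially earlier.

Our results count examples only. Checking the stopping condition requires a search for a violated condition, whose cost depends on the rule class. Our constants are large, and we have not evaluated the method experimentally. It remains open to find the best dependence on $k$, the least loss of accuracy in Theorem 9, and a characterization of the ambiguous problems that admit instance-optimal algorithms.

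## References

Alon, N. and Shapira, A. 2008. A characterization of the (natural) graph properties testable with one-sided error. SIAM Journal on Computing, 37.

Berger, R.L. 1982. Multiparameter hypothesis testing and acceptance sampling. Technometrics, 24.

Canonne, C.L., Jain, A., Kamath, G., and Li, J. 2022. The price of tolerance in distribution testing. COLT. arXiv:2106.13414.

Cryan, M., Guo, H., and Mousa, G. 2021. Modified log-Sobolev inequalities for strongly log-concave distributions. Annals of Probability, 49.

Dagum, P., Karp, R., Luby, M., and Ross, S. 2000. An optimal algorithm for Monte Carlo estimation. SIAM Journal on Computing, 29.

Degenne, R. and Serré, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Deville, J.-C. and Tillé, Y. 2004. Efficient balanced sampling: The cube method. Biometrika, 91.

Domingo, C., Gavaldà, R., and Watanabe, O. 2002. Adaptive sampling methods for scaling up knowledge discovery algorithms. Data Mining and Knowledge Discovery, 6:131–152.

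Duchi, J., Glynn, P., and Namkoong, H. 2021. Statistics of robust optimization: A generalized empirical likelihood approach. Mathematics of Operations Research, 46.

Farrell, R.H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. Annals of Mathematical Statistics, 35.

Garivier, A. and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. COLT.

Goldreich, O. and Trevisan, L. 2003. Three theorems regarding testing graph properties. Random Structures and Algorithms, 23.

Harris, D.G., Pensyl, T., Srinivasan, A., and Trinh, K. 2017. Dependent randomized rounding for clustering and partition systems with knapsack constraints. arXiv:1709.06995.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 58.

Hulten, G. and Domingos, P. 2002. Mining complex models from arbitrarily large databases in constant time. KDD.

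Kim, I. and Ramdas, A. 2025. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Lam, H. and Zhou, E. 2017. The empirical likelihood approach to quantifying uncertainty in sample average approximation. Operations Research Letters, 45.

Narayanan, S., Rozhoň, V., Tětek, J., and Thorup, M. 2024. Instance-optimality in I/O-efficient sampling and sequential estimation. FOCS. arXiv:2410.14643.

Owen, A. 1990. Empirical likelihood ratio confidence regions. Annals of Statistics, 18.

Provost, F., Jensen, D., and Oates, T. 1999. Efficient progressive sampling. KDD.

Riondato, M. and Upfal, E. 2015. Mining frequent itemsets through progressive sampling with Rademacher averages. KDD.

Scheffer, T. and Wrobel, S. 2002. Finding the most interesting patterns in a database quickly by using sequential sampling. Journal of Machine Learning Research, 3.

Valiant, G. and Valiant, P. 2011. The power of linear estimators. FOCS.
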